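# Is There a Factor Model at All? A Computable Chamberlain–Rothschild Theorem for Matrix and Tensor Data

Claude

*Autonomous unpublished manuscript*

*Abstract*: Tests for one-way, two-way or Kronecker factor structure presuppose that some factor model is true. This paper characterises when that is so. Consider an array with finite second moments and any fixed number of cross-sections. We show that it is the sum of finitely many multi-way factors and an error with bounded covariance matrix if and only if one of a sequence of generalised eigenvalues stays bounded. With one cross-section this is the theorem of Chamberlain and Rothschild. The proof is constructive: for fixed $r$, a randomised polynomial-time algorithm fits $N(r)$ factors whose residual eigenvalue is within a constant multiple of the best $r$-factor fit, up to a geometrically small term. The number $N(r)$ and the constant are large, but depend neither on the dimensions nor on the strength of the factors. For matrices we also characterise the exact numbers of row, column and non-Kronecker factors. Under sub-Gaussian and short-memory conditions, the algorithm tests the $r$-factor hypothesis against alternatives far from all models with a larger, fixed number of factors. With $p$ series and $T$ periods, its separation rate $1+p/T$ is minimax under these conditions.

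## 1 Introduction

Many time series are recorded along several cross-sections at once. Macroeconomic panels are indexed by country and indicator, and trade flows by exporter, importer and product. One can stack such data and fit a vector factor model, or keep their shape and fit a matrix or tensor factor model (Wang, Liu and Chen, 2019; Chen, Yang and Zhang, 2022; Chen and Fan, 2023).

The vector model rests on a representation theorem. Chamberlain and Rothschild (1983) showed that finitely many factors leave an idiosyncratic remainder exactly when finitely many covariance eigenvalues diverge. Forni and Lippi (2001) proved the dynamic version. Barigozzi, La Vecchia and Liu (2023) extended it to one cross-section observed over a lattice, under space-time stationarity. We know of no published counterpart for several unrestricted cross-sections.

### 1.1 The multi-way factor model

Let $X$ be a mean-zero $p_1\times\dots\times p_K$ random array, and let $\Sigma$ be the covariance matrix of its $p=p_1\cdots p_K$ entries. An *$r$-factor representation* is a decomposition

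$$X=\sum_{l=1}^{r}\Lambda_l\otimes G_l+E. \tag{1}$$

Each loading $\Lambda_l$ is a deterministic array indexed by a nonempty set $S_l$ of cross-sections. The factor $G_l$ is a random array indexed by the other cross-sections, and is a scalar if none is left. Factors and errors may be correlated. The quality of the best such representation is

$$\nu_r=\inf\|\mathrm{Cov}(\mathrm{Vec}\,E)\|.$$

For matrices, (1) includes:

- the two-way model $RFC'+E$;
- the one-way models $RG+E$ and $HC'+E$ of He, Kong, Trapani and Yu (2021);
- the additive model $RG+HC'+E$ of Yuan et al. (2023);
- the vector model $\sum_l\Lambda_lf_l+E$.

For tensors it includes the Tucker and CP models, with or without merged cross-sections.

He et al. (2021) choose among the one-way and two-way models using the flattened matrices $\mathbb E(XX')/p_2$ and $\mathbb E(X'X)/p_1$. They point out that this requires a correct specification, and give a vector model that flattening misses. The problem goes further. Let $(h_{ij})$ be the $q\times q$ Sylvester–Hadamard matrix, let $\varepsilon_{ij},f,g_i$ be independent standard normal variables, and consider

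$$X_{ij}=\varepsilon_{ij},\qquad X_{ij}=h_{ij}f,\qquad X_{ij}=h_{ij}g_i. \tag{2}$$

In all three cases both flattened matrices equal the identity. Yet the first array is noise, the second has one pervasive factor, and the third has $\nu_r\to\infty$ for every $r$ (Section 2.1).

### 1.2 Hypotheses of interest and contribution

Later work also maintains a factor model. Chen and Lam (2024) estimate ranks within the Tucker model. Cen and Lam (2025) test for Kronecker structure, assuming a factor model under both hypotheses. We study the prior hypothesis

$$H_0:\ \nu_r\le\sigma^2, \tag{3}$$

under which some representation (1), of unspecified type, leaves an idiosyncratic error. The number $K$ of cross-sections is fixed throughout.

1. Theorem 1 compares $\nu_r$ with a max–min eigenvalue and with the output of a randomised polynomial-time algorithm. The comparison loses a constant and inflates the number of factors, but holds for every $\Sigma$.
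2. Theorem 2 is the representation theorem for infinite arrays. It needs only second moments.
3. Theorem 3 gives, for matrices, the exact number of factors of each type.
4. Theorems 4 and 5 give a test of (3) under Assumption 1 below, and show that its separation rate cannot be improved.

Without an error term, (1) says that a tensor has bounded partition rank (Naslund, 2020). The corresponding exact statements are known: see Flanders (1962) for spaces of matrices, and Bik, Draisma and Eggermont (2019) in general. From the latter paper and Draisma (2019) we take the idea of differentiating a polynomial relation. The algorithm combines random sketching, as in Halko, Martinsson and Tropp (2011), with an update borrowed from optimal design (Wynn, 1970). The new work is to bound the error in spectral norm, with constants that do not grow with the dimensions or with the common component. The main step is Lemma 2.

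Section 2 contains the population results, Section 3 the test, and Section 4 a discussion. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue. Cross-sections are also called modes, and $\mathbb R^S$ is the space of arrays indexed by the modes in $S$. To *contract* a mode with a vector is to take the weighted sum over that mode. Unless fixed explicitly, constants $c,c_0,\dots$ may change from line to line.

## 2 Spectra

### 2.1 Generalised eigenvalues

Let $\mathcal H$ be the span of the entries of $X$, with the covariance inner product. For $\xi\in\mathcal H$, let $\beta(\xi)=\mathbb E(X\xi)$ be the array of exposures to $\xi$. Let $\mathcal P_m$ be the set of sums of at most $m$ products $a\otimes b$, where $a$ and $b$ are indexed by complementary nonempty sets of modes. Thus $\mathcal P_m=\{0\}$ if $K=1$, and $\mathcal P_m$ is the set of matrices of rank at most $m$ if $K=2$. Define

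$$\kappa_m=\max_{W\subset\mathcal H,\ \dim W=m}\ \ \min_{\xi\in W,\ \|\xi\|=1}\ \ \inf_{x\in\mathcal P_m}\|\beta(\xi)-x\|_F^2, \tag{4}$$

with $\kappa_m=0$ if $\dim\mathcal H<m$. Allowing variables outside $\mathcal H$ changes neither $\kappa_m$ nor $\nu_r$, since they can be projected on $\mathcal H$. Both numbers therefore depend only on $\Sigma$.

For $K=1$, (4) is the Courant–Fischer formula for $\lambda_m(\Sigma)$. For the third array in (2), let $W$ be spanned by the sums of the $g_i$ over $m$ disjoint groups of $\lfloor q/m\rfloor$ rows. This gives $\kappa_m\ge q(1-m/\lfloor q/m\rfloor)\to\infty$ for each $m$. By (6) below, every $\nu_r$ then diverges.

### 2.2 A computable eigenvalue

Neither $\nu_r$ nor $\kappa_m$ is defined by a convex problem. The following procedure uses only least squares and principal components. Fix integers $n$ and $L$, set $\rho_1=0$, and repeat for $s=1,\dots,L$.

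***Step 1*** Draw $\xi_1,\dots,\xi_n$ independently from the distribution $N(0,\rho_s)$ on $\mathcal H$, and compute the arrays $\beta(\xi_i)$.

***Step 2*** Draw $n$ standard normal vectors for each mode. Contract each $\beta(\xi_i)$ with these vectors in all ways that leave at least one mode free, including no contraction at all. This gives at most $N=n(n+1)^K$ loadings $\Lambda_l$.

***Step 3*** Project $X$ orthogonally on the linear space of arrays $\sum_l\Lambda_l\otimes B_l$. Let $\lambda^{(s)}$ be the largest eigenvalue of the residual covariance matrix, and $\eta_s\in\mathcal H$ the standardised first principal component of the residual. If the residual vanishes, take any unit $\eta_s$.

***Step 4*** Set $\rho_{s+1}=(\rho_s+\eta_s\eta_s')/2$.

The output is $\lambda^*=\min_s\lambda^{(s)}$, together with the corresponding fit.

**Theorem 1.** *For all $K,m\ge1$ there are $n$ and $c_0$, depending only on $(K,m)$, such that the following holds for every $\Sigma$ and $L$. One always has $\nu_N\le\lambda^*$, and with probability at least $1-e^{-L/8}$,*

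$$\lambda^*\le c_0\big(\kappa_m+4^{-L}\|\Sigma\|\big). \tag{5}$$

*Moreover,*

$$c_0^{-1}\nu_N\le\kappa_m\le\nu_{m-1}. \tag{6}$$

*For fixed $K$, the numbers $n$ and $N$ grow polynomially in $m$.*

With $m=r+1$, the fit is within a constant of the best $r$-factor representation of any type, up to the last term in (5). No pervasiveness, incoherence or eigen-gap is needed. The strongest factor affects only the number of rounds, and does so logarithmically.

### 2.3 The representation theorem

Now let $X$ be an infinite array indexed by $\mathbb N^K$, and compute all quantities on its leading $q\times\dots\times q$ blocks. Call $E$ *idiosyncratic* if the spectral norms of the covariance matrices of its blocks are bounded. Say that $X$ has a *finite factor structure* if (1) holds for the whole array, with $r<\infty$ and $E$ idiosyncratic.

**Theorem 2.** *A mean-zero array with square-integrable entries has a finite factor structure if and only if $\sup_q\kappa_m<\infty$ for some $m$. In that case the number of factors can be bounded in terms of $(K,m)$, and the error covariance norms by $c(K,m)\sup_q\kappa_m$.*

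The loadings and factors in this representation do not depend on $q$.

### 2.4 Vector, one-way or two-way?

Let $K=2$, and write a finite factor structure as

$$X=RG+HC'+\sum_{l=1}^{k_0}\Lambda_lf_l+\widetilde RF\widetilde C'+E. \tag{7}$$

Here $R$ has $k_1$ columns, $C$ has $k_2$ columns, and $F$ is a finite random matrix. Define

$$\kappa^{(1)}_{k,m}=\max_{\dim U=k}\ \min_{u\in U,\ \|u\|=1}\lambda_m\big(\mathrm{Cov}(X'u)\big),$$

and define $\kappa^{(2)}_{k,m}$ in the same way with $Xu$ in place of $X'u$. Let $\kappa^{(0)}_{k,m}$ be (4) with $\dim W=k$. For $i=0,1,2$, let $k_i^*$ be the number of $k\ge1$ such that $\sup_q\kappa^{(i)}_{k,m}=\infty$ for every $m$.

**Theorem 3.** *Suppose that $K=2$ and $X$ has a finite factor structure. Every representation (7) has $k_i\ge k_i^*$ for $i=0,1,2$, and some representation attains all three bounds. Consequently, $X$ follows*

*(i) a vector factor model if and only if $k_1^*=k_2^*=0$;*

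*(ii) a one-way model $RG+E$ if and only if $k_0^*=k_2^*=0$, and symmetrically for $HC'+E$;*

*(iii) a two-way model if and only if $k_0^*=k_1^*=k_2^*=0$.*

Thus $k_0^*$ counts the vector factors that cannot be given a Kronecker form. It equals one for the second array in (2).

## 3 Inference on the existence of a factor structure

We observe mean-zero arrays $X_1,\dots,X_T$ with common covariance matrix $\Sigma$. Each $\xi\in\mathcal H$ is a linear combination of entries, and so has a path $\xi_1,\dots,\xi_T$.

**Assumption 1.** There is a constant $c_A$ such that, for every unit $\xi\in\mathcal H$:

(i) $\mathbb E\exp(\sum_tw_t\xi_t)\le\exp(c_A\|w\|^2)$ for all $w\in\mathbb R^T$;

(ii) $\mathrm{Var}(T^{-1}\sum_t\xi_t^2)\le c_A/T$.

The assumption does not restrict $\Sigma$ and does not require stationarity. It holds, for example, for stationary Gaussian data whose standardised linear combinations have uniformly bounded spectral densities.

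Let $\widehat\Sigma$ be the sample second moment matrix, and choose a threshold $\tau>0$. Run the algorithm on $\widehat\Sigma$ with $m=r+1$ and $L=\lceil\log_4(T+T\|\widehat\Sigma\|/\tau)\rceil$. Call the output $\widehat\lambda$, and reject (3) when $\widehat\lambda>\tau$.

**Theorem 4.** *Let Assumption 1 hold, let $K$ and $r$ be fixed, and let $T\to\infty$, with arbitrary $p_1,\dots,p_K$.*

*(i) If $\nu_r\le\sigma^2$ for some $\sigma>0$, then $\widehat\lambda=O_P\big(\sigma^2(1+p/T)+\tau/T\big)$.*

*(ii) There is $M=M(K,r)$ such that $\nu_M=O_P(\widehat\lambda)$, uniformly in $\Sigma$.*

*Hence the size tends to zero if $\tau/\{\sigma^2(1+p/T)\}\to\infty$, and the power tends to one if $\nu_M/\tau\to\infty$.*

Part (ii) assumes no model under the alternative. By Theorem 2 and (6), $\widehat\lambda$ diverges in probability on the growing blocks of every array that satisfies Assumption 1 and has no finite factor structure.

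**Theorem 5.** *Let $c_A\ge8$, and fix $K$ and $M$. There is $c_1>0$ such that, as $\min(p_1,\dots,p_K,T)\to\infty$, every test of $\nu_0\le\sigma^2$ against $\nu_M\ge c_1\sigma^2(1+p/T)$ has worst-case error probabilities, over the laws satisfying Assumption 1, that sum to at least $1-o(1)$.*

Since $\nu_r\le\nu_0$, the rate in Theorem 4 is minimax. Unlimited computing time would not improve it.

## 4 Discussion and conclusions

The existence of a multi-way factor model is a spectral property of the covariance matrix, and it can be checked in polynomial time up to dimension-free constants. The results have three limitations.

First, the values of $n$ and $c_0$ produced by the proof are far too large for numerical use, and we report no simulations. It remains open whether $N$ can be taken proportional to $r$.

Second, Theorem 3 is a population statement and covers only matrices.

Third, the rate $1+p/T$ is a worst case over all alternatives. Within a correctly specified one-way or two-way model, procedures such as those of He et al. (2021) can detect factors below this level. The present test is a check to run before them.

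## Appendix: Proofs

### A.1 Conventions

For a finite array, identify $\mathcal H$ with $\mathbb R^{p_0}$ and treat it as mode $0$. A *family* $\mathcal A$ is a finite list of arrays. Each member lies in $\mathbb R^S$ for a nonempty $S\subset\{0,\dots,K\}$, called its support. Write $\mathcal A_U$ for the members supported in $U$. For $y\in\mathbb R^U$, let $d(y,\mathcal A)$ be the Frobenius distance from $y$ to the linear space

$$\langle\mathcal A\rangle=\Big\{\sum_{a\in\mathcal A_U}a\otimes B_a:\ B_a\in\mathbb R^{U\setminus\operatorname{supp}a}\Big\}.$$

If $U$ is empty, $d(y,\mathcal A)=|y|$.

A *grid* of size $n$ consists of $n$ independent standard normal vectors $g_{kj}$ in each mode $k$. The family $\mathcal A[\Gamma]$ consists of the members of $\mathcal A$ and all their contractions with vectors of $\Gamma$ that leave a nonempty support. The full contraction of $y$ with $w=(w_k)$ is written $y(w)$.

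We write $Y\lesssim Y'$ if for each $\epsilon>0$ there is $c(\epsilon)$ with $\mathbb P(Y>c(\epsilon)Y')\le\epsilon$. Constants may depend on $K$, $m$, the sizes of families and grids, polynomial degrees, and the constants in the hypotheses. **They never depend on the dimensions or on the entries of any array.** Conditional bounds therefore imply unconditional ones. A bound holds *uniformly in $\ell$* if one event serves for all $\ell$.

We use four facts. Polynomials have bounded degree in independent standard normal variables, and $\|f\|_t$ is the $L^t$ norm.

**(G1)** $\|f\|_t\le c_t\|f\|_2$ and $\mathbb E\|\nabla^jf\|_F^2\le c\|f\|_2^2$. These follow from hypercontractivity and the Hermite expansion (Janson, 1997).

**(G2)** $\|f\|_2\lesssim|f|$. Indeed, $\mathbb P(|f|<\epsilon\|f\|_2)\le c\delta\epsilon^{1/\delta}$ for $f$ of degree at most $\delta$ (Carbery and Wright, 2001).

**(G3)** If $H$ is an integrable positive semidefinite random $q\times q$ matrix, then $\ell'H\ell\lesssim\ell'(\mathbb EH)\ell$ uniformly in $\ell$. Apply Markov's inequality to $\mathrm{tr}((\mathbb EH)^{+}H)$.

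**(G4)** If $\zeta\in\mathbb R^q$ has polynomial entries and $\zeta_1,\dots,\zeta_q$ are independent copies, then $\mathbb E(\ell'\zeta)^2\lesssim\sum_j(\ell'\zeta_j)^2$ uniformly in $\ell$. To see this, change coordinates so that $\mathbb E\zeta\zeta'=I_{q'}$ with $q'\le q$. Then $\mathbb E\det^2(\zeta_1,\dots,\zeta_{q'})=q'!$, so the determinant is $\gtrsim1$ in absolute value by (G2). The entries are $\lesssim1$, so the least singular value is $\gtrsim1$.

In (G3) and (G4), $q$ is the size of a family, and the constants may depend on it.

### A.2 Arrays that are small on a zero set

**Lemma 1.** *Let $\mathcal A$ be a family of size $q$ whose entries are polynomials in a standard normal vector $\omega$. Let $\Gamma$ be an independent grid of size $q+1$, and $U$ a set of modes. There are vectors $w_k=\sum_{j=0}^q\alpha_{kj}g_{kj}$, $k\in U$, with polynomial coefficients satisfying $\|\alpha_{kj}\|_2\le1$, and a variable $h$ with $|h|\gtrsim1$, such that $a(w)=0$ a.s. for all $a\in\mathcal A_U$ and*

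$$\mathbb E\big[h^2d^2(y,\mathcal A_U[\Gamma])\big]\le c\,\mathbb E\,y(w)^2\quad\text{for every deterministic }y\in\mathbb R^U. \tag{8}$$

*Proof.* Construct the $w_k$ in increasing order of $k$. Take the members of $\mathcal A_U$ whose last mode is $k$, and contract them with the vectors already constructed. They form the rows of a polynomial matrix, which has an a.s. constant rank $t\le q$. Let $A$ consist of $t$ rows that are a.s. independent.

For $j\le t$, let $\alpha_{kj}$ be $(-1)^j$ times the determinant of $(Ag_{k0},\dots,Ag_{kt})$ with column $j$ deleted. An empty determinant is $1$. Put $\alpha_{kj}=0$ for $j>t$. Then $Aw_k=0$, so all rows annihilate $w_k$. The determinants are nonzero polynomials, and have the same $L^2$ norm by exchangeability. Divide them by that norm. Then $h=\prod_k\alpha_{k0}$ satisfies $|h|\gtrsim1$ by (G2).

By construction, each $\alpha_{kj}$ is a polynomial of bounded degree in the full contractions of members of $\mathcal A_U$ with $\Gamma$. Differentiate $y(w)$ once with respect to each vector $g_{k0}$, $k\in U$. The result is an array in $\mathbb R^U$. The terms in which no derivative falls on a coefficient sum to $hy$. By the chain rule, every other term has a member of $\mathcal A_U[\Gamma]$ as a tensor factor. Hence $|h|\,d(y,\mathcal A_U[\Gamma])$ is at most the norm of this derivative, and (G1) gives (8). ∎

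### A.3 One grid serves all arrays

The next lemma turns an approximation by freshly drawn loadings into an approximation by loadings drawn in advance. The array $y$ is allowed to depend on the latter.

Call a collection of nonempty sets of modes *hereditary* if it contains all nonempty subsets of its members. For an infinite grid $\Phi$, let $\Phi_n$ be its initial segment of size $n$.

**Lemma 2.** *Let $\mathcal A,\mathcal J$ be random families, with the supports of $\mathcal J$ in a hereditary collection $\mathcal S$. Let $y\in\mathbb R^U$ be random. Let $\Psi,\Phi$ be infinite grids, with $\Psi$ independent of $(\mathcal A,\mathcal J)$ and $\Phi$ independent of $(y,\mathcal A,\mathcal J,\Psi)$. For hereditary $\mathcal T$, put*

$$\mathcal I_{\mathcal T}(n)=\mathcal A[\Psi_n]\ \cup\ \{b\in(\mathcal A\cup\mathcal J)[\Psi_n\cup\Phi_n]:\operatorname{supp}b\in\mathcal T\}.$$

*If $d(y,(\mathcal A\cup\mathcal J)[\Phi_{n_0}])\lesssim1$, then $d(y,\mathcal I_{\mathcal S}(n))\lesssim1$. Here $n$ depends only on $K$, $n_0$ and the sizes of the families, polynomially for fixed $K$.*

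*Proof.* We use induction on $|U|$. The case $U=\emptyset$ is trivial.

The bound $d(y,\mathcal I_{\mathcal T}(n))\lesssim1$ holds by hypothesis when $\mathcal T$ contains all nonempty sets. Suppose it holds for some hereditary $\mathcal T\supsetneq\mathcal S$. Choose $S\notin\mathcal S$ maximal in $\mathcal T$, and put $\mathcal T'=\mathcal T\setminus\{S\}$. It suffices to prove the bound for $\mathcal T'$ and a larger $n'$. We may assume that $S\subset U$. Put $V=U\setminus S$.

*Set-up.* For a grid $\Theta$ of size $n$, form $\mathcal I_{\mathcal T}(n)$ with $\Theta$ in place of $\Phi_n$. Sort its members supported in $U$ into three groups:

- $z_1(\Theta),\dots,z_q(\Theta)$, those with support $S$;
- $\mathcal L_0$, the other members of $\mathcal A[\Psi_n]$;
- $\mathcal L(\Theta)$, the rest, whose supports lie in $\mathcal T'$.

Every subgrid $\Theta$ of $\Phi$ of size $n$ has the same joint law with $(y,\mathcal A,\mathcal J,\Psi)$. Least squares therefore gives

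$$y=\sum_iz_i(\Theta)\otimes B_i(\Theta)+x(\Theta)+e(\Theta),\qquad x(\Theta)\in\langle\mathcal L_0\cup\mathcal L(\Theta)\rangle,\quad\|e(\Theta)\|_F\lesssim1. \tag{9}$$

Write $z_i=z_i(\Phi_n)$ and $B_i=B_i(\Phi_n)$. Let $\mathcal G$ be the $\sigma$-field generated by $(\mathcal A,\mathcal J,\Psi_n,\Phi_n)$. For a pair of grids $\omega=(\Theta,\Gamma)$ independent of $\mathcal G$, define

$$\mathcal M(\Theta)=\mathcal L_0\cup\mathcal L(\Phi_n)\cup\mathcal L(\Theta),\qquad \mathcal K(\omega)=\{z_i(\Theta)\}_{i\le q}\cup(\mathcal M(\Theta)[\Gamma])_S.$$

Here $\Gamma$ is a union of $q$ grids, each large enough to apply Lemma 1 to $\mathcal M(\Theta)$.

Given $\mathcal G$, the family $\mathcal K(\omega)$ is polynomial in $\omega$. Apply Lemma 1 to it on $S$, with a further grid $\Delta$, to obtain $w$. Put

$$\zeta=(z_i(w))_{i\le q},\qquad D=\mathbb E(\zeta\zeta'\mid\mathcal G)^{1/2}.$$

We write $\ell'B=\sum_i\ell_iB_i$, and similarly $\ell'z$ and $DB$.

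*Step 1: each component of $DB$ is within $\lesssim1$ of $\langle\mathcal I_{\mathcal T'}(n')\rangle$.*

Take $q$ disjoint copies $(\Theta_j,\Gamma_j,\Delta_j)$ from the unused part of $\Phi$, with corresponding $w_j$ and $\zeta_j$. Fix $j$. Conditionally on $\mathcal G$ and $\Theta_j$, apply Lemma 1 on $V$ to $\mathcal M(\Theta_j)$, once with each of the $q$ parts of $\Gamma_j$. This gives conditionally independent and identically distributed points $v_1,\dots,v_q$.

Every member of $\mathcal M(\Theta_j)$ vanishes at $(w_j,v_l)$. If it is supported in $V$, it vanishes at $v_l$. Otherwise its contraction with $v_l$ is a linear combination of members of $\mathcal K(\Theta_j,\Gamma_j)$, and these vanish at $w_j$. The $z_i(\Theta_j)$ also vanish at $w_j$. Evaluating (9) at $(w_j,v_l)$, for $\Theta=\Phi_n$ and for $\Theta=\Theta_j$, gives

$$|\zeta_j'B(v_l)|=\big|\big(e(\Theta_j)-e(\Phi_n)\big)(w_j,v_l)\big|\lesssim1.$$

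The last bound holds because the coefficients of $w_j$ and $v_l$ are $\lesssim1$, and the grids $\Gamma_j,\Delta_j$ are independent of the two errors.

Since $B$ is independent of $\Gamma_j$, we may also condition on $B$. Then (8), (G3) and (G4) give

$$d^2\big(\ell'B,\mathcal M(\Theta_j)[\Gamma_j]\big)\lesssim\sum_l\big(\ell'B(v_l)\big)^2\quad\text{uniformly in }\ell.$$

By uniformity we may take $\ell=\zeta_j$, so $d(\zeta_j'B,\mathcal M(\Theta_j)[\Gamma_j])\lesssim1$. If $V$ is empty, this is just the preceding bound on $|\zeta_j'B|$.

By (G4), $\|D\ell\|^2\lesssim\sum_j(\zeta_j'\ell)^2$ uniformly in $\ell$. So the rows of $D$ are linear combinations of the $\zeta_j'$ with coefficients $\lesssim1$. Consequently

$$d\Big((DB)_i,\ (\mathcal L_0\cup\mathcal J')\big[\textstyle\bigcup_j\Gamma_j\big]\Big)\lesssim1,\qquad\text{where }\mathcal J'=\mathcal L(\Phi_n)\cup\bigcup_j\mathcal L(\Theta_j).$$

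Now $(DB,\mathcal L_0,\mathcal J',\Psi)$ is independent of $\bigcup_j\Gamma_j$ and of the unused part of $\Phi$. Also $\Psi\setminus\Psi_n$ is independent of $(\mathcal L_0,\mathcal J')$. The induction hypothesis applies on $V$ with these grids, and with $(\mathcal L_0,\mathcal J',\mathcal T')$ in place of $(\mathcal A,\mathcal J,\mathcal S)$. The family it produces is contained in $\mathcal I_{\mathcal T'}(n')$ for large enough $n'$. This proves Step 1.

*Step 2: replacing the $z_i$.*

Take one more copy $(\Theta_0,\Gamma_0,\Delta_0)$, this time from $\Psi\setminus\Psi_n$. It is independent of $\mathcal G$. Put $\mathcal K_0=\mathcal K(\Theta_0,\Gamma_0)[\Delta_0]$. By (8) and (G3),

$$d(\ell'z,\mathcal K_0)\lesssim\|D\ell\|\quad\text{uniformly in }\ell.$$

This statement does not involve $y$. It shows that the linear map taking $\ell$ to the residual of $\ell'z$ factors through $D$. Hence

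$$z_i-\sum_lD_{li}\widehat z_l\in\langle\mathcal K_0\rangle\quad\text{for arrays }\widehat z_l\text{ with }\|\widehat z_l\|_F\lesssim1. \tag{10}$$

We claim that $\mathcal K_0\subset\mathcal I_{\mathcal T'}(n')$. Members with support strictly inside $S$ qualify, since such supports lie in $\mathcal T'$. Members with support $S$ are of two kinds.

- The $z_i(\Theta_0)$ cannot come from $\mathcal J$, because $S\notin\mathcal S$. So they are contractions of $\mathcal A$ with $\Psi$.
- The others are contractions with $\Gamma_0$ of members of $\mathcal M(\Theta_0)$ whose support strictly contains $S$. Since $S$ is maximal in $\mathcal T$, those members belong to $\mathcal L_0$. So these too are contractions of $\mathcal A$ with $\Psi$.

This proves the claim.

By (9) and (10), $y$ differs from $\sum_l\widehat z_l\otimes(DB)_l+e(\Phi_n)$ by an element of $\langle\mathcal I_{\mathcal T'}(n')\rangle$. Step 1 now gives $d(y,\mathcal I_{\mathcal T'}(n'))\lesssim1$.

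Each operation increases sizes polynomially, and the depth of the recursion is bounded in terms of $K$. This gives the assertion about $n$. ∎

### A.4 A potential for the algorithm

Let $\mathcal Y$ be the space of $m$-tuples of $3m\times\dots\times3m$ arrays with $K$ modes. Let $\mathcal Z_m\subset\mathcal Y$ consist of the tuples for which $\sum_ia_iy_i\in\mathcal P_m$ for some unit vector $a$. This is a semialgebraic cone of dimension at most

$$(m-1)+2m(3m)^{K-1}+(m-1)(3m)^K<\dim\mathcal Y.$$

A semialgebraic set has the same dimension as its Zariski closure (Bochnak, Coste and Roy, 1998, Section 2.8). So some nonzero homogeneous polynomial $Q$, of degree $\delta\ge1$, vanishes on $\mathcal Z_m$. Fix one. It is used only in the proofs.

Given $\xi_1,\dots,\xi_m\in\mathcal H$ and $3m$ vectors $g_{kj}$ in each mode $k\ge1$, define $Y\in\mathcal Y$ by

$$Y_b=\beta(\xi_{b_0})(g_{1b_1},\dots,g_{Kb_K}),\qquad b=(b_0,\dots,b_K).$$

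Let $Q_1$ be a polynomial on $\mathcal Y$, and fix $b$. Differentiate $Q_1(Y)$ with respect to $\xi_{b_0}$ in a direction $\eta$, and with respect to each of $g_{1b_1},\dots,g_{Kb_K}$. By the chain rule, the resulting array is

$$(\partial_bQ_1)(Y)\,\beta(\eta)+\sum_\Lambda\Lambda\otimes B_\Lambda(\eta). \tag{11}$$

Here $\Lambda$ ranges over the $\beta(\xi_i)$ and their partial contractions with the $g_{kj}$. Indeed, the first term arises when all derivatives fall on one entry of $Y$. Every other term contains an entry differentiated in some of the $g$'s but not in $\xi_{b_0}$, and this gives the factor $\Lambda$. Each $B_\Lambda(\eta)$ is a sum of tensor products of a contraction of $\beta(\eta)$ with arrays not involving $\eta$.

Let $\rho$ be positive semidefinite with $\mathrm{tr}\,\rho\le1$. Let $\Gamma$ be a grid of size $3m$, take $\xi_i=\rho^{1/2}g_{0i}$, and call the resulting tuple $Y_\rho$. Let $\mathcal A_\rho$ be the family whose only member is the array on modes $0,\dots,K$ representing $g\mapsto\beta(\rho^{1/2}g)$. For $\sigma>0$, put

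$$\mathcal V(\rho)=\max_{1\le|\alpha|\le\delta}\sigma^{|\alpha|}\|\partial^\alpha Q(Y_\rho)\|_2.$$

For a unit $\eta\in\mathcal H$, write $\rho^+=(\rho+\eta\eta')/2$.

**Lemma 3.** *There are $c\ge1$ and $c_*$, depending only on $(K,m)$, such that:*

*(a) $c^{-1}\sigma^\delta\le\mathcal V(\rho)\le c(\sigma+\|\Sigma\|^{1/2})^\delta$ and $\mathcal V(\rho^+)\ge\mathcal V(\rho)/c$;*

*(b) if $\sigma^2>\kappa_m$, then*

$$\|Q(Y_\rho)\|_2\le c_*\mathcal V(\rho)\quad\text{for all }\rho; \tag{12}$$

*(c) if (12) holds, then for all deterministic $\rho$ and $\eta$,*

$$d(\beta(\eta),\mathcal A_\rho[\Gamma])\lesssim\sigma\,\mathcal V(\rho^+)/\mathcal V(\rho).$$

*Proof.* (a) Some derivative of $Q$ of order $\delta$ is a nonzero constant. The entries of $Y_\rho$ have second moments at most $\|\Sigma\|$. With (G1), these facts give the first two bounds.

Let $\widetilde Y(t)$ be $Y_\rho$ with $\xi_i$ replaced by $\xi_i+t_i\eta$, where $t\sim N(0,I_m)$. Then $\widetilde Y/\sqrt2$ has the law of $Y_{\rho^+}$. For a polynomial $f$ of bounded degree in $t$, with random coefficients independent of $t$, equivalence of norms in finite dimension gives

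$$\|f(0)\|_2+\|\partial_{t_i}f(0)\|_2\le c\|f(t)\|_2. \tag{13}$$

Apply this to $f=\partial^\alpha Q(\widetilde Y)$ and use homogeneity to get the last bound.

(b) Condition on the $\xi_i$. By (4), or trivially if they are linearly dependent, there is a unit $a$ such that $\xi=\sum_ia_i\xi_i$ satisfies $\beta(\xi)=x+e$, with $x\in\mathcal P_m$ and $\|e\|_F\le\sigma\|\xi\|$. Let $e(\Gamma)$ be the $3m\times\dots\times3m$ array of full contractions of $e$. Subtracting $a_ie(\Gamma)$ from the $i$-th member of $Y_\rho$ gives a point of $\mathcal Z_m$. By (G1), every fixed $L^t$ norm of $\mathrm{dist}(Y_\rho,\mathcal Z_m)$ is therefore at most $c\sigma$. Since $Q$ vanishes on $\mathcal Z_m$, Taylor's formula gives

$$|Q(Y_\rho)|\le\sum_{1\le|\alpha|\le\delta}|\partial^\alpha Q(Y_\rho)|\,\mathrm{dist}(Y_\rho,\mathcal Z_m)^{|\alpha|}. \tag{14}$$

Now (12) follows from the Cauchy–Schwarz inequality and (G1).

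(c) Let $\alpha$ attain $\mathcal V(\rho)$. Write $\partial^\alpha Q=\partial_bQ_1$, where $Q_1$ is a derivative of $Q$ of order $|\alpha|-1$. Then

$$\|Q_1(\widetilde Y)\|_2\le c\,\sigma^{1-|\alpha|}\mathcal V(\rho^+),$$

by the definition of $\mathcal V$ if $|\alpha|>1$, and by (12) if $|\alpha|=1$. By (13) and (G1), the Frobenius norm of the derivative (11) obeys the same bound in $L^2$. That norm is at least $|\partial^\alpha Q(Y_\rho)|\,d(\beta(\eta),\mathcal A_\rho[\Gamma])$. Finally, $|\partial^\alpha Q(Y_\rho)|\gtrsim\sigma^{-|\alpha|}\mathcal V(\rho)$ by (G2). ∎

### A.5 Proof of Theorem 1

Step 3 produces an $N$-factor representation, so $\nu_N\le\lambda^*$.

Take any representation with $m-1$ factors. Every $m$-dimensional $W$ contains a unit $\xi$ uncorrelated with its scalar factors. For this $\xi$, the common component contributes an element of $\mathcal P_m$ to $\beta(\xi)$, and $\|\mathbb E(E\xi)\|_F^2\le\|\mathrm{Cov}(\mathrm{Vec}\,E)\|$. Hence $\kappa_m\le\nu_{m-1}$.

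Now assume $\Sigma\ne0$. Let $\sigma$ satisfy (12) and $\sigma^2\ge4^{-L}\|\Sigma\|$. Let $n$ be given by Lemma 2 for a family of size one, $\mathcal J=\mathcal S=\emptyset$ and $n_0=3m$.

Condition on the rounds before $s$. The draws in round $s$ form a grid $\Psi_n$, and

$$\lambda^{(s)}=d^2(\beta(\eta_s),\mathcal A_{\rho_s}[\Psi_n]).$$

Put $y=\beta(\eta_s)\mathcal V(\rho_s)/\{\sigma\mathcal V(\rho_{s+1})\}$, and let $\Phi$ be an independent grid. Lemma 3(c), applied conditionally on $\Psi$, gives $d(y,\mathcal A_{\rho_s}[\Phi_{3m}])\lesssim1$. By Lemma 2, there is $c_1(K,m)$ such that, with conditional probability at least $3/4$,

$$\sqrt{\lambda^{(s)}}\le c_1\sigma\,\mathcal V(\rho_{s+1})/\mathcal V(\rho_s). \tag{15}$$

By the Azuma–Hoeffding inequality, (15) holds in at least $L/2$ rounds, with probability at least $1-e^{-L/8}$. On this event, suppose that $\lambda^*>c_2^2\sigma^2$, where $c_2\ge c_1$. Lemma 3(a) gives

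$$\Big(\frac{c_2}{c\,c_1}\Big)^{L/2}\le\frac{\mathcal V(\rho_{L+1})}{\mathcal V(\rho_1)}\le c^2(1+2^L)^\delta\le(c^24^\delta)^L.$$

This is impossible for $c_2=2c_1c^516^\delta$. Taking $\sigma^2=\kappa_m+4^{-L}\|\Sigma\|$ and using Lemma 3(b) proves (5). Letting $L\to\infty$ proves (6). ∎

For any $\sigma$ we may take $L$ large in this argument. It therefore also shows that

$$\text{(12) implies }\ \nu_N\le c_2^2\sigma^2. \tag{16}$$

### A.6 Proof of Theorem 2

Necessity follows from (6). For sufficiency, let $\mathcal H$ be the closed span of all entries. By (6), block $q$ can be written as $\chi_q+E_q$, where $\chi_q$ is a sum of $N$ factor terms and

$$\|\mathrm{Cov}(\mathrm{Vec}\,E_q)\|\le c_0\sup_q\kappa_m+1/q.$$

Along a subsequence, every entry of $E_q$ converges weakly in $\mathcal H$. By weak lower semicontinuity, the limit $E$ has covariance norms at most $c_0\sup_q\kappa_m$. Put $\chi=X-E$.

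It remains to write $\chi$ as a finite sum of factor terms. This needs an argument, because partition rank can increase in a limit (Baily and Danelon, 2026). We follow Bik, Draisma and Eggermont (2019).

Take $Q$ as in A.4, with $N+1$ in place of $m$. Form tuples $Y$ from $\chi$, using arbitrary $\xi_i\in\mathcal H$ and finitely supported $g_{kj}$. The corresponding tuples for $\chi_q$ lie in $\mathcal Z_{N+1}$ and converge to $Y$. So $Q$ vanishes on all tuples formed from $\chi$.

Choose a derivative $\partial_bQ_1$ of $Q$, of least order, that is nonzero on some such tuple. Then $Q_1$ vanishes on all of them, so (11) is zero. Dividing by $(\partial_bQ_1)(Y)$ gives

$$\mathbb E(\chi\eta)=\sum_\Lambda\Lambda\otimes\mathbb E(G_\Lambda\eta)\quad\text{for all }\eta\in\mathcal H,$$

for suitable arrays $G_\Lambda$ with entries in $\mathcal H$. Hence $\chi=\sum_\Lambda\Lambda\otimes G_\Lambda$, with at most $(N+1)(3N+4)^K$ terms. ∎

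### A.7 Proof of Theorem 3

Take any representation (7). Every space of dimension $k_1+1$ contains a unit $u$ with $R'u=0$. Then $X'u$ is $E'u$ plus a vector whose covariance matrix has bounded rank. So $\kappa^{(1)}_{k_1+1,m}$ is bounded for large $m$, and $k_1^*\le k_1$. The same argument gives $k_2^*\le k_2$. Choosing $\xi$ uncorrelated with the $f_l$ gives $k_0^*\le k_0$.

Now choose (7) to minimise $k_0+k_1+k_2$. The columns of $R$ are then independent, and the $f_l$ can be taken orthonormal.

Suppose that $k_1>k_1^*$, so that $\kappa^{(1)}_{k_1,m}$ is bounded for some $m$. Let $R_q,G_q$ denote truncations. For large $q$, the column space of $R_q$ contains a unit vector $u_q=R_qb_q$ with $\lambda_m(\mathrm{Cov}(X'u_q))\le c$. The $b_q$ are bounded, since $R_q'R_q$ is increasing and eventually positive definite. Put $a_q=R_q'u_q$, so that $a_q'b_q=1$. Weyl's inequalities give a fixed $m'$ with

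$$\lambda_{m'}\big(\mathrm{Cov}(G_q'a_q)\big)\le c.$$

Along a subsequence, one of two cases occurs.

- *$\|a_q\|\to\infty$ and $a_q/\|a_q\|\to a$.* Passing to the limit on each fixed block shows that the entries of $a'G$ span a space of dimension less than $m'$. Put $b=a$.
- *$a_q\to a$ and $b_q\to b$.* Then $Rb\in\ell^2$, and the $m'$-th covariance eigenvalue of $a'G$ is bounded. By Theorem 2 with $K=1$, $a'G$ has a finite factor structure.

In both cases $a'b=1$, and $(Rb)(a'G)$ is a two-way term plus an idiosyncratic array. The remaining term $R(I-ba')G$ has $k_1-1$ row factors. This contradicts minimality. The argument for $k_2$ is symmetric.

Suppose that $k_0>k_0^*$. Take $W=\mathrm{span}(f_l)$ and pass to a limit of the minimising directions. This gives a unit $a$ and a fixed $m'$ such that all blocks of $\sum_la_l\Lambda_l$ are within a fixed Frobenius distance of rank $m'$. Take entrywise limits of the approximation errors along a subsequence. The infinite matrix $\sum_la_l\Lambda_l$ is then a matrix of rank at most $m'$ plus a square-summable one. So $(\sum_la_l\Lambda_l)(a'f)$ is a two-way term plus an idiosyncratic array. After rotating $f$, this lowers $k_0$, a contradiction.

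Statements (i)–(iii) follow, because a two-way term can be counted as a term of any of the other three types. ∎

### A.8 Proof of Theorem 4

Let $J:\mathcal H\to\mathbb R^T$ send $\xi$ to its path divided by $\sqrt T$. The array $JX$, with entries in $\mathbb R^T$, has covariance matrix $\widehat\Sigma$. Constants may now depend on $c_A$.

(i) Take an $r$-factor representation that is linear in $X$ and has error covariance norm at most $2\sigma^2$. Apply Assumption 1(i) over $1/4$-nets of the unit spheres of $\mathbb R^p$ and $\mathbb R^T$. A union bound shows that, with probability at least $1-e^{-T}$, the sample error covariance has norm at most $c\sigma^2(1+p/T)$. Now apply Theorem 1 to $\widehat\Sigma$, noting that $L\to\infty$ and $4^{-L}\|\widehat\Sigma\|\le\tau/T$.

(ii) Let $N$ be the number of factors used by the algorithm. Put $m'=N+1$, and let $M$ be the value of $N$ that Theorem 1 assigns to $m'$. Use the objects of A.4 with $m'$ in place of $m$. We may assume $\nu_M>0$.

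Put $\sigma^2=\nu_M/(2c_2^2)$. By (16), condition (12) fails for some $\rho$. Then $|Q(Y_\rho)|\gtrsim\mathcal V(\rho)$ by (G2), while $|\partial^\alpha Q(Y_\rho)|\lesssim\sigma^{-|\alpha|}\mathcal V(\rho)$. So (14) gives

$$\mathrm{dist}(Y_\rho,\mathcal Z_{m'})\gtrsim\nu_M^{1/2}. \tag{17}$$

Draw the $\xi_i$ and $g_{kj}$ defining $Y_\rho$ independently of the data and of the algorithm. Let $\mathcal H_1$ be spanned by the $\xi_i$ and the full contractions $X(g)$. Its dimension is bounded. By Assumption 1(ii) and polarisation, the compression $O$ of $J'J$ to $\mathcal H_1$ equals $I+O_P(T^{-1/2})$. With probability tending to one, we can therefore define $\widehat\xi_i=JO^{-1}\xi_i$. These vectors satisfy

$$\langle JX(g),\widehat\xi_i\rangle=\beta(\xi_i)(g),\qquad\|\widehat\xi_i-J\xi_i\|=O_P(T^{-1/2}).$$

Write the fitted decomposition as $JX=\widehat\chi+\widehat E$. The tuple with entries $\langle\widehat\chi(g),\widehat\xi_i\rangle$ lies in $\mathcal Z_{m'}$, because $\widehat\chi$ has $N<m'$ factors. It differs from $Y_\rho$ by the entries

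$$\langle\widehat E(g),J\xi_i\rangle+\langle\widehat E(g),\widehat\xi_i-J\xi_i\rangle.$$

As a $T\times p$ matrix, $\widehat E$ has spectral norm $\widehat\lambda^{1/2}$ and Frobenius norm at most $(T\widehat\lambda)^{1/2}$. Both $\widehat E$ and $J\xi_i$ are independent of $g$, and $\|J\xi_i\|=O_P(1)$. So the first term is $O_P(\widehat\lambda^{1/2})$. The second is $O_P((T\widehat\lambda)^{1/2})\,O_P(T^{-1/2})$, which is of the same order. Comparing with (17) gives $\nu_M=O_P(\widehat\lambda)$. ∎

### A.9 Proof of Theorem 5

Suppose first that $p\le T$. The covariance matrix of a sum of $M$ factor terms has rank at most $Mp/\min_kp_k$, which is eventually less than $p$. So Gaussian white noise of variance $\sigma^2$ has $\nu_M=\sigma^2$, and satisfies both hypotheses if $c_1\le1/2$.

Now let $p>T$, and rescale so that $\sigma^2=2$. Put $m=M+1$ and

$$X_t=Z_t+(mT)^{-1/2}\sum_{l=1}^m\Lambda_l\epsilon_{lt},$$

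where the $Z_t$ and $\Lambda_l$ are independent standard normal arrays, and the $\epsilon_{lt}$ are independent random signs.

Given the signs, the data are Gaussian with $\Sigma=(1+1/T)I$, and the temporal covariance matrix has norm at most $2$. This law satisfies the null and Assumption 1.

Given the $\Lambda_l$, the data are i.i.d. over time and again satisfy Assumption 1. Take $W$ in (4) to be the span of the signs at one date, and cut the array into at least $cp$ disjoint blocks of side $3m$. Restriction to a block preserves $\mathcal P_m$, so

$$\nu_M\ge\kappa_m\ge(mT)^{-1}\sum_{\text{blocks}}\mathrm{dist}^2\big((\Lambda_l|_{\text{block}})_{l\le m},\mathcal Z_m\big).$$

The summands are i.i.d. They have positive mean, because $\mathcal Z_m$ lies in the zero set of $Q$. Hence $\nu_M\ge cp/T$ with probability tending to one.

The law of the data is thus a mixture of null laws and, up to probability $o(1)$, a mixture of alternative laws. The claim follows. ∎
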